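\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Sd}{\mathbb S^d}
\newcommand{\Nphi}{\mathcal N_\phi}
\newcommand{\Q}{\mathcal Q}

\begin{document}

\title{A Short Proof of the Optimal Rates for Distributed Radial Basis Function Approximation on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Lin and Zhou showed that distributed weighted regularized least squares (DWRLS) fits noisy spherical data at the optimal rate in a scale of Sobolev norms. This paper gives a short, self-contained proof of their theorem. The integral operator theory is replaced by one sampling inequality, which follows from the Cauchy--Schwarz inequality, the exactness of the quadrature rule and a geometric series. The proof needs only the square root of the quadrature degree assumed originally. It therefore admits more local servers, and we show that the resulting bound on their number has the best possible order.
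\end{abstract}

\section{Introduction}

Measurements of gravity, magnetism and climate are indexed by points of a sphere. They are noisy, they are taken at prescribed sites, and they are often held by several parties who cannot pool them. A fitting scheme for such data has to work on each part separately, and its analysis cannot rely on randomness of the sites.

Distributed learning meets the first requirement by averaging estimators that are computed locally. For random sites, the average of kernel ridge estimators is known to retain the optimal rate \cite{ZDW,LGZ}. For deterministic sites on the sphere, Feng, Lin and Zhou \cite{FLZ} weighted each local least squares problem by a positive quadrature rule. Their main theorem states that the averaged estimator, called DWRLS, has the same order of error as the estimator built from all the data. Its proof begins with a quadrature estimate for products of functions, which rests on a Marcinkiewicz--Zygmund inequality of Dai \cite{Dai}. This estimate is converted into bounds for differences, products and fractional powers of integral operators, and these are combined with a tail bound for a quadratic form in the noise. The later and more general theory of Lin \cite{Lin} also passes from quadrature of products to operator differences.

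Our aim is to prove the theorem without this machinery. The argument rests on three remarks. First, a positive quadrature rule controls polynomials of every degree: one multiplies the polynomial by a reproducing kernel whose square the rule integrates exactly. Second, a single dyadic sum then bounds both the $L^2$ norm and the uniform norm of a function by the quadratic form that the algorithm minimizes. Third, in the inner product given by that form, the bias and the response to each noise variable are Riesz representers of explicit functionals, so their norms can be read off.

The main contribution is the resulting proof, which occupies Sections \ref{Sec:tools} and \ref{Sec:proof-main}. For the main theorem of \cite{FLZ} it uses only textbook facts on spherical harmonics and Hilbert spaces. The same computation weakens the assumption on the quadrature degree and, with the bounded differences inequality, gives an estimate in probability for any number of servers. As a supplement, we prove a lower bound that determines how many servers can be used.

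Section \ref{Sec:setting} fixes the notation and recalls the algorithm. Section \ref{Sec:results} states the error estimates and compares the proof with earlier work. Section \ref{Sec:tools} establishes the sampling inequality and a formula for the error. Section \ref{Sec:proofs} deduces the theorems.

\section{The Distributed Algorithm on the Sphere}\label{Sec:setting}

Let $\Sd$, $d\geq1$, be the unit sphere of $\mathbb R^{d+1}$, with surface measure $\omega$ of total mass $\Omega_d$. For $j=1,\dots,m$, the $j$-th server holds a nonempty data set $D_j=\{(x_{i,j},y_{i,j})\}_{i=1}^{|D_j|}$ with deterministic sites $\Lambda_j=\{x_{i,j}\}_i\subset\Sd$ and values
\begin{equation}\label{model}
 y_{i,j}=f^*(x_{i,j})+\varepsilon_{i,j}.
\end{equation}
The $\varepsilon_{i,j}$ are independent, with $E[\varepsilon_{i,j}]=0$ and $|\varepsilon_{i,j}|\leq M$. The total number of samples is $|D|=\sum_j|D_j|$.

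We write $a\lesssim b$ if $a\leq Cb$, and $a\sim b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, $C$ depends only on $d$, on the numbers $\gamma$ and $c_0$ introduced below, and on the constants implicit in the hypotheses (\ref{decay}) and (\ref{parameters}). In particular, it does not depend on $j$, $m$ or $|D|$.

\subsection{Spherical polynomials and native spaces}

Let $\{Y_{k,\ell}\}_{\ell=1}^{d_k^d}$ be a real orthonormal basis of the spherical harmonics of degree $k$. We use the following standard facts \cite{Muller}. The $Y_{k,\ell}$ form an orthonormal basis of $L^2=L^2(\Sd)$, and
\begin{equation}\label{addition}
 \sum_{\ell=1}^{d_k^d}Y_{k,\ell}(x)^2=\frac{d_k^d}{\Omega_d}\sim(k+1)^{d-1},\qquad x\in\Sd.
\end{equation}
For real $t\geq0$, the span $\Pi_t^d$ of the $Y_{k,\ell}$ with $k\leq t$ consists of the restrictions to $\Sd$ of the algebraic polynomials of degree at most $t$. Hence the product of an element of $\Pi_t^d$ and an element of $\Pi_u^d$ lies in $\Pi_{t+u}^d$.

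Put $K_t(x,z)=\sum_{k\leq t}\sum_\ell Y_{k,\ell}(x)Y_{k,\ell}(z)$ and $\kappa_t=\dim\Pi_t^d/\Omega_d$. Then $\kappa_t\sim t^d$ for $t\geq1/2$. By (\ref{addition}) and orthonormality,
\begin{equation}\label{diagonal}
 K_t(x,x)=\|K_t(\cdot,x)\|_{L^2}^2=\kappa_t,\qquad x\in\Sd.
\end{equation}
The Cauchy--Schwarz inequality, applied to the expansion of a polynomial $P$, gives
\begin{equation}\label{pointwise}
 P(x)^2\leq\kappa_t\|P\|_{L^2}^2,\qquad P\in\Pi_t^d,\ x\in\Sd.
\end{equation}

Throughout, $\phi(x\cdot z)=\sum_k\hat\phi_k\sum_\ell Y_{k,\ell}(x)Y_{k,\ell}(z)$ is a spherical basis function with
\begin{equation}\label{decay}
 \hat\phi_0>0,\qquad \hat\phi_k\sim k^{-2\gamma}\quad(k\geq1),\qquad \gamma>d/2.
\end{equation}
Its native space $\Nphi$ is the Hilbert space of all $f\in L^2$ with
$$
 \|f\|_\phi^2=\sum_{k,\ell}\hat\phi_k^{-1}\hat f_{k,\ell}^2<\infty,
 \qquad\text{where}\quad \hat f_{k,\ell}=\int_{\Sd}fY_{k,\ell}\,d\omega.
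$$
By (\ref{addition}) and Cauchy--Schwarz, $\|f\|_\infty^2\leq\|f\|_\phi^2\sum_k\hat\phi_kd_k^d/\Omega_d$, and the series converges since $2\gamma>d$. So the elements of $\Nphi$ are continuous, and convergence in $\Nphi$ implies uniform convergence.

Errors are measured in the norm $\|\cdot\|_\psi$ defined in the same way from the coefficients $\hat\psi_k=\hat\phi_k^r$, where $0\leq r\leq1$. It is a Sobolev norm of order $r\gamma$, and it is the $L^2$ norm when $r=0$. H\"older's inequality gives
\begin{equation}\label{holder}
 \|f\|_\psi\leq\|f\|_{L^2}^{1-r}\|f\|_\phi^r,\qquad f\in\Nphi.
\end{equation}

\subsection{Local and global estimators}

A finite family $\Q=\{(w_i,x_i)\}$ with $w_i\geq0$ and $x_i\in\Sd$ is a positive quadrature rule of degree $s\in\mathbb N$ if $\sum_iw_iP(x_i)=\int_{\Sd}P\,d\omega$ for all $P\in\Pi_s^d$. It defines the seminorm $\|f\|_\Q=(\sum_iw_if(x_i)^2)^{1/2}$. Applying the rule to $P^2$ shows that
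\begin{equation}\label{exact}
 \|P\|_\Q=\|P\|_{L^2},\qquad P\in\Pi_t^d,\quad 2t\leq s.
\end{equation}

Given weights $w_{i,j}\geq0$ and a parameter $\lambda_j>0$, the $j$-th server computes the weighted regularized least squares (WRLS) estimator
\begin{equation}\label{WRLS}
 f_{D_j}=\arg\min_{f\in\Nphi}\ \sum_{i=1}^{|D_j|}w_{i,j}(f(x_{i,j})-y_{i,j})^2+\lambda_j\|f\|_\phi^2.
\end{equation}
The DWRLS estimator of \cite{FLZ} is the average
\begin{equation}\label{DWRLS}
 \overline f_D=\sum_{j=1}^m\frac{|D_j|}{|D|}f_{D_j},
\end{equation}
where each $\Q_j=\{(w_{i,j},x_{i,j})\}_i$ is taken to be a positive quadrature rule.

\section{Main Results}\label{Sec:results}

We state the estimate for one server first and then the distributed one. Theorems \ref{Thm:WRLS} and \ref{Thm:DWRLS} contain the theorems with the same numbers in \cite{FLZ}.

\subsection{Error estimate for WRLS}

When $m=1$ we drop the index $j$.

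\begin{theorem}\label{Thm:WRLS}
Let $c_0,c_1>0$, $0<\delta<1$ and $0\leq r\leq1$. Assume (\ref{decay}), and (\ref{model}) with $m=1$ and $f^*\in\Nphi$. Let $\Q$ be a positive quadrature rule of degree $s$ on the sites, with $w_i\leq c_1|D|^{-1}$. If $\lambda\sim|D|^{-\frac{2\gamma}{2\gamma+d}}$ and $s\geq c_0|D|^{\frac1{2\gamma+d}}$, then with probability at least $1-\delta$,
$$
 \|f_D-f^*\|_\psi\lesssim(\|f^*\|_\phi+c_1M)\,|D|^{-\frac{(1-r)\gamma}{2\gamma+d}}\sqrt{\log\frac3\delta}.
$$
\end{theorem}

The use of sampling inequalities to study penalized least squares is classical. We take it from Utreras \cite{Utreras}, Wendland and Rieger \cite{WR} and, on the sphere, Hesse, Sloan and Womersley \cite{HSW}. Their inequalities involve the unweighted sum $\sum_if(x_i)^2$ and the mesh norm of the sites. They do not apply directly to (\ref{WRLS}), because the hypotheses allow individual weights to be arbitrarily small. Weighted sampling inequalities appear in \cite[Proposition 3.1]{Lin}, as consequences of bounds for operator differences. We prove such an inequality directly, after which the operator bounds are not needed.

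\subsection{Error estimate for DWRLS}

The next statement is the main theorem.

\begin{theorem}\label{Thm:DWRLS}
Let $c_0,c_1>0$ and $0\leq r\leq1$. Assume (\ref{decay}), and (\ref{model}) with $f^*\in\Nphi$. For $1\leq j\leq m$, let $\Q_j$ be a positive quadrature rule of degree $s_j$ on $\Lambda_j$, with $w_{i,j}\leq c_1|D_j|^{-1}$. If
\begin{equation}\label{parameters}
 \lambda_j\sim|D|^{-\frac{2\gamma}{2\gamma+d}}\qquad\text{and}\qquad s_j\geq c_0|D|^{\frac1{2\gamma+d}},\qquad j=1,\dots,m,
\end{equation}
then
\begin{equation}\label{rate-mean}
 E[\|\overline f_D-f^*\|_\psi]\leq\left(E[\|\overline f_D-f^*\|_\psi^2]\right)^{1/2}
 \lesssim(\|f^*\|_\phi+c_1M)\,|D|^{-\frac{(1-r)\gamma}{2\gamma+d}}.
\end{equation}
Moreover, for $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{rate-prob}
 \|\overline f_D-f^*\|_\psi\lesssim(\|f^*\|_\phi+c_1M)\,|D|^{-\frac{(1-r)\gamma}{2\gamma+d}}\sqrt{\log\frac3\delta}.
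\end{equation}
\end{theorem}

Theorem 2 of \cite{FLZ} is the bound (\ref{rate-mean}) for $E[\|\overline f_D-f^*\|_\psi]$, with the same $\lambda_j$, under the following assumptions. Each $\Lambda_j$ is $\tau_j$-quasi uniform, that is, its mesh norm is at most $\tau_j$ times its separation radius. The weights satisfy $0<w_{i,j}\leq c_{1,j}|D_j|^{-1}$, with $c_{1,j}$ depending on $d$ and $\tau_j$. The degrees satisfy $s_j\geq\lambda_j^{-1/\gamma}$. Since
$$
 \lambda_j^{-1/\gamma}\sim|D|^{\frac2{2\gamma+d}}\geq|D|^{\frac1{2\gamma+d}},
$$
these assumptions imply ours with $c_1=\max_jc_{1,j}$. The theorem is thus recovered for all $\gamma>d/2$ and all $0\leq r\leq1$, with the same dependence of the constant.

Quasi-uniformity plays no part in our proof. It is relevant to the existence of the rules: by \cite{MNW,BD}, a $\tau$-quasi uniform set $\Lambda_j$ carries a positive rule of any degree $s_j\leq c|D_j|^{1/d}$ with $w_{i,j}\leq c_1|D_j|^{-1}$, where $c$ and $c_1$ depend only on $\tau$ and $d$. For such sets of equal size, (\ref{parameters}) can therefore be met with $c_0=1/2$ whenever
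\begin{equation}\label{servers}
 m\leq c^d|D|^{\frac{2\gamma}{2\gamma+d}}.
\end{equation}
The corresponding exponent in \cite{FLZ} is $\frac{2\gamma-d}{2\gamma+d}$. The following supplement shows that no choice of sites, weights or parameters improves on (\ref{servers}).

\begin{theorem}\label{Thm:lower}
Assume (\ref{decay}) and let $0\leq r\leq1$. Fix arbitrary sites $x_{i,j}$, weights $w_{i,j}\geq0$ and parameters $\lambda_j>0$. Then there is an $f^*$ with $\|f^*\|_\phi=1$ such that, under (\ref{model}), the estimator (\ref{DWRLS}) satisfies
$$
 E[\|\overline f_D-f^*\|_\psi]\geq c_2\Big(\max_j|D_j|\Big)^{-\frac{(1-r)\gamma}{d}},
$$
where $c_2>0$ depends only on $d$ and $\phi$.
\end{theorem}

If $r<1$ and $|D_j|=|D|/m$ for all $j$, the rate (\ref{rate-mean}) can thus hold uniformly on the unit ball of $\Nphi$ only when $m=O(|D|^{\frac{2\gamma}{2\gamma+d}})$. We claim no priority for this exponent. Shang and Cheng \cite{SC} found it, with a matching lower bound, for univariate smoothing splines on evenly spaced sites. It also occurs for distributed filtered hyperinterpolation on the sphere \cite{LWZ}. Distributed spectral filter algorithms, with more general targets and noise than ours, are treated in \cite{Lin}.

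Our proof of Theorem \ref{Thm:DWRLS} is simpler than those in \cite{FLZ,Lin} in three respects. First, those papers show that the discrete and continuous quadratic forms are close to each other, which requires the quadrature error for products of two functions. We only bound the continuous form by the penalized discrete one, and the triangle inequality suffices for that. Second, no perturbation theory of operators is needed. The resolvent identities and the Cordes inequality of \cite{FLZ} give way to completing a square and to (\ref{holder}). Third, the mean square error is computed exactly, for all servers at once. In \cite{FLZ} it is reached by proving a tail bound on each server, integrating it, and applying a decomposition lemma.

Several ingredients have a history. Up to the value of its constant, Lemma \ref{Lem:sieve} below is a special case of \cite[Theorem 2.1]{Dai}, and it is quoted without proof in \cite{FLZ}. We prove it by multiplying a polynomial by a reproducing kernel, a device from Nevai's large sieve method in one variable; see \cite[Sections 8.6 and 12.2]{Lubinsky}. That method goes on to estimate the kernel pointwise. Here the quadrature rule sums the squared kernel exactly, so neither decay of the kernel nor spacing of the sites is needed. We know of no reference for this shortcut, although it may have been noticed before. The dyadic summation in Proposition \ref{Prop:sampling} is standard, and Lu and Wang \cite{LW} combine it with Dai's inequality in the same way to study polynomial least squares. Finally, inner products that include the penalty are familiar from spline smoothing. See \cite{LSC}, where the continuous version is used for distributed kernel ridge regression.

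\section{Sampling Inequality Approach Based on Quadrature Exactness}\label{Sec:tools}

This section supplies the two tools of the proof. Neither involves probability.

\subsection{Discrete norms and a sampling inequality}

We begin by bounding the discrete norm of a polynomial whose degree may far exceed that of the rule.

\begin{lemma}\label{Lem:sieve}
Let $\Q$ be a positive quadrature rule of degree $s$, and let $0\leq2t\leq s$. Then for every $u\geq0$ and $P\in\Pi_u^d$,
$$
 \|P\|_\Q^2\leq\frac{\kappa_{u+t}}{\kappa_t}\|P\|_{L^2}^2.
$$
\end{lemma}

\begin{proof}
The polynomial $z\mapsto P(z)K_t(x_i,z)$ lies in $\Pi_{u+t}^d$ and equals $\kappa_tP(x_i)$ at $z=x_i$. Hence (\ref{pointwise}) gives
$$
 \kappa_t^2P(x_i)^2\leq\kappa_{u+t}\int_{\Sd}P(z)^2K_t(x_i,z)^2\,d\omega(z).
$$
Multiply by $w_i\geq0$ and sum over $i$. By (\ref{exact}) and (\ref{diagonal}), $\sum_iw_iK_t(x_i,z)^2=\kappa_t$ for every $z$. Therefore $\kappa_t^2\|P\|_\Q^2\leq\kappa_{u+t}\kappa_t\|P\|_{L^2}^2$.
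\end{proof}

Summing over dyadic blocks takes us from polynomials to the native space.

\begin{proposition}\label{Prop:sampling}
Assume (\ref{decay}). Let $\Q$ be a positive quadrature rule of degree $s$, and let $1\leq2t\leq s$. Then
$$
 \|f\|_{L^2}+t^{-d/2}\|f\|_\infty\lesssim\|f\|_\Q+t^{-\gamma}\|f\|_\phi,\qquad f\in\Nphi.
$$
\end{proposition}

\begin{proof}
Write $f=\sum_{n\geq0}P_n$, where $P_0$ collects the terms of degree $k\leq t$ in the expansion of $f$, and $P_n$, $n\geq1$, collects those with $2^{n-1}t<k\leq2^nt$. The series converges in $\Nphi$, hence uniformly. For $n\geq1$, (\ref{decay}) gives $\|P_n\|_{L^2}\lesssim(2^nt)^{-\gamma}\|f\|_\phi$. Since $\gamma>d/2$, it follows that
$$
 R:=\sum_{n\geq1}2^{nd/2}\|P_n\|_{L^2}\lesssim t^{-\gamma}\|f\|_\phi.
$$
Lemma \ref{Lem:sieve} with $u=2^nt$ gives $\|P_n\|_\Q\lesssim2^{nd/2}\|P_n\|_{L^2}$. So, by (\ref{exact}) and the triangle inequality,
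$$
 \|P_0\|_{L^2}=\|P_0\|_\Q\leq\|f\|_\Q+\sum_{n\geq1}\|P_n\|_\Q\lesssim\|f\|_\Q+R.
$$
Finally, (\ref{pointwise}) gives $t^{-d/2}\|P_n\|_\infty\lesssim2^{nd/2}\|P_n\|_{L^2}$ for all $n\geq0$. Summing over $n$, we obtain
$$
 \|f\|_{L^2}+t^{-d/2}\|f\|_\infty\lesssim\|P_0\|_{L^2}+R\lesssim\|f\|_\Q+t^{-\gamma}\|f\|_\phi,
$$
as claimed.
\end{proof}

\subsection{Representation of the error}

In this subsection the weights $w_{i,j}\geq0$ and the parameters $\lambda_j>0$ are arbitrary. The quadratic part of (\ref{WRLS}) defines an inner product on $\Nphi$,
\begin{equation}\label{energy}
 \langle f,h\rangle_{(j)}=\sum_{i=1}^{|D_j|}w_{i,j}f(x_{i,j})h(x_{i,j})+\lambda_j\langle f,h\rangle_\phi.
\end{equation}
Its norm $\|\cdot\|_{(j)}$ is equivalent to $\|\cdot\|_\phi$, because point evaluations are bounded on $\Nphi$. By the Riesz representation theorem there are unique elements $g_{i,j}$ and, for each $f\in\Nphi$, $B_jf$ of $\Nphi$ such that
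\begin{equation}\label{riesz}
 \langle g_{i,j},h\rangle_{(j)}=h(x_{i,j}),\qquad
 \langle B_jf,h\rangle_{(j)}=\lambda_j\langle f,h\rangle_\phi,\qquad h\in\Nphi.
\end{equation}
They do not depend on the noise, and $B_j$ is linear.

\begin{proposition}\label{Prop:error}
Under (\ref{model}) with $f^*\in\Nphi$, each problem (\ref{WRLS}) has a unique solution, and
\begin{equation}\label{error}
 \overline f_D-f^*=-Bf^*+\sum_{i,j}\varepsilon_{i,j}v_{i,j},
 \quad\text{where}\quad
 B=\sum_{j=1}^m\frac{|D_j|}{|D|}B_j,\quad v_{i,j}=\frac{|D_j|}{|D|}w_{i,j}g_{i,j}.
\end{equation}
\end{proposition}

\begin{proof}
Put $e_j=-B_jf^*+\sum_iw_{i,j}\varepsilon_{i,j}g_{i,j}$. By (\ref{riesz}), the functional in (\ref{WRLS}) takes at $f=f^*+h$ the value
$$
 \sum_iw_{i,j}(h(x_{i,j})-\varepsilon_{i,j})^2+\lambda_j\|f^*+h\|_\phi^2
 =\|h\|_{(j)}^2-2\langle e_j,h\rangle_{(j)}+\text{const},
$$
where the constant does not depend on $h$. The unique minimizer is $h=e_j$, so $f_{D_j}-f^*=e_j$. Averaging over $j$ gives (\ref{error}).
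\end{proof}

\section{Proofs}\label{Sec:proofs}

It remains to estimate the terms of (\ref{error}).

\subsection{Proof of Theorems \ref{Thm:WRLS} and \ref{Thm:DWRLS}}\label{Sec:proof-main}

\begin{proof}[Proof of (\ref{rate-mean})]
Let $t=\frac12\max\{1,c_0|D|^{\frac1{2\gamma+d}}\}$. Each $s_j$ is a positive integer, so (\ref{parameters}) gives
$$
 1\leq2t\leq s_j,\qquad |D|\sim t^{2\gamma+d},\qquad \lambda_j\sim t^{-2\gamma}.
$$
By (\ref{energy}), $\|h\|_{\Q_j}\leq\|h\|_{(j)}$ and $\|h\|_\phi\leq\lambda_j^{-1/2}\|h\|_{(j)}\lesssim t^\gamma\|h\|_{(j)}$. Proposition \ref{Prop:sampling} therefore bounds $\|h\|_{L^2}+t^{-d/2}\|h\|_\infty$ by a constant times $\|h\|_{(j)}$. Together with (\ref{holder}), this yields
\begin{equation}\label{embeddings}
 \|h\|_\infty\lesssim t^{d/2}\|h\|_{(j)},\qquad \|h\|_\psi\lesssim t^{r\gamma}\|h\|_{(j)},\qquad h\in\Nphi.
\end{equation}
A Riesz representer has the norm of the functional it represents. So the first bound in (\ref{embeddings}) and the inequality $|\lambda_j\langle f^*,h\rangle_\phi|\leq\lambda_j^{1/2}\|f^*\|_\phi\|h\|_{(j)}$ give
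$$
 \|g_{i,j}\|_{(j)}\lesssim t^{d/2},\qquad \|B_jf^*\|_{(j)}\lesssim t^{-\gamma}\|f^*\|_\phi.
$$
Now apply the second bound in (\ref{embeddings}). Since $\sum_j\frac{|D_j|}{|D|}=1$ and $\frac{|D_j|}{|D|}w_{i,j}\leq\frac{c_1}{|D|}$, we get
\begin{equation}\label{terms}
 \|Bf^*\|_\psi\lesssim t^{-(1-r)\gamma}\|f^*\|_\phi,\qquad
 \|v_{i,j}\|_\psi\lesssim\frac{c_1t^{r\gamma+d/2}}{|D|}\sim\frac{c_1t^{-(1-r)\gamma}}{|D|^{1/2}}.
\end{equation}
The $|D|$ variables $\varepsilon_{i,j}$ are centered and uncorrelated. Hence, by (\ref{error}) and (\ref{terms}),
$$
 E[\|\overline f_D-f^*\|_\psi^2]=\|Bf^*\|_\psi^2+\sum_{i,j}E[\varepsilon_{i,j}^2]\,\|v_{i,j}\|_\psi^2
 \lesssim(\|f^*\|_\phi^2+c_1^2M^2)\,t^{-2(1-r)\gamma}.
$$
As $t\sim|D|^{\frac1{2\gamma+d}}$, this is the second inequality in (\ref{rate-mean}). The first is Cauchy--Schwarz.
\end{proof}

The main theorem of \cite{FLZ} is now proved. So far we have used only that the noise is centered and uncorrelated, with variances at most $M^2$. For the estimates in probability we use the bounded differences inequality \cite{McDiarmid} in the following form. Let $X_1,\dots,X_N$ be independent with values in $[-M,M]$. Let $F:[-M,M]^N\to\mathbb R$ be measurable, and suppose that altering any one argument changes $F$ by at most $a$. Then, with probability at least $1-\delta$,
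$$
 F(X_1,\dots,X_N)\leq E[F(X_1,\dots,X_N)]+a\sqrt{\frac N2\log\frac1\delta}.
$$

\begin{proof}[Proof of (\ref{rate-prob}) and of Theorem \ref{Thm:WRLS}]
Regard $F=\|\overline f_D-f^*\|_\psi$ as a function of the $N=|D|$ noise variables. By (\ref{error}) we may take $a=2M\max_{i,j}\|v_{i,j}\|_\psi$, and (\ref{terms}) gives $a\sqrt N\lesssim c_1Mt^{-(1-r)\gamma}$. The expectation of $F$ is bounded in (\ref{rate-mean}). Since $1+\sqrt{\log(1/\delta)}\leq2\sqrt{\log(3/\delta)}$, we obtain (\ref{rate-prob}). Theorem \ref{Thm:WRLS} is the case $m=1$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:lower}}

A server cannot detect a function that vanishes on its sites. Different servers miss different functions, and we use a trace to find one that the average fits badly.

\begin{proof}[Proof of Theorem \ref{Thm:lower}]
Let $n=\max_j|D_j|$, and let $u$ be the least integer with $L:=\dim\Pi_u^d\geq2n$. Then $1\leq u\lesssim n^{1/d}$. On $\Pi_u^d$, with the inner product $\langle\cdot,\cdot\rangle_\phi$, consider the quadratic forms $q_j(f)=\langle B_jf,f\rangle_\phi$. Taking $h=B_jf$ in (\ref{riesz}) shows that $q_j(f)=\lambda_j^{-1}\|B_jf\|_{(j)}^2\geq0$.

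If $f$ vanishes on $\Lambda_j$, then $B_jf=f$ by (\ref{energy}) and (\ref{riesz}), so $q_j(f)=\|f\|_\phi^2$. These $f$ form a subspace of $\Pi_u^d$ of dimension at least $L-n\geq L/2$. Extending an orthonormal basis of this subspace to one of $\Pi_u^d$, we see that $q_j$ has trace at least $L/2$. The same then holds for the convex combination $\langle Bf,f\rangle_\phi$ of the $q_j$.

Compute this last trace in the orthonormal basis $\{\hat\phi_k^{1/2}Y_{k,\ell}:k\leq u\}$, which has $L$ elements. One of them, say $f^*=\hat\phi_k^{1/2}Y_{k,\ell}$, must satisfy $\langle Bf^*,f^*\rangle_\phi\geq1/2$. This means that the $(k,\ell)$ Fourier coefficient of $Bf^*$ is at least $\hat\phi_k^{1/2}/2$. By (\ref{error}) and Jensen's inequality,
$$
 E[\|\overline f_D-f^*\|_\psi]\geq\|Bf^*\|_\psi\geq\tfrac12\hat\phi_k^{(1-r)/2}\geq c_2n^{-\frac{(1-r)\gamma}d},
$$
where the last step uses (\ref{decay}) and $k\leq u\lesssim n^{1/d}$.
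\end{proof}

\end{document}
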